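\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\bX}{\mathbf X}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bH}{\mathbf H}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}
\title{How Accurate Is The Multi-Way Cluster-Robust $t$-Test?\\[4pt]
\large A Sharp Berry--Esseen Bound for Bounded Errors and a Lindeberg Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
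\maketitle

\begin{abstract}
Multi-way cluster-robust standard errors rest on one assumption about dependence: groups of observations with no cluster in common are independent. For bounded errors, we prove a Berry--Esseen bound for the resulting $t$-statistic under this assumption alone. It holds for every design and any number of clustering dimensions, and it covers least squares with fixed regressors. When the components of the variance formula do not cancel, the bound is a constant times the maximal size of one cluster's contribution divided by the standard deviation of the estimator. This order cannot be improved. For a mean of $n$ such observations with variance at least $1/n$, it allows clusters of size $o(n^{1/2})$, where the classical bounds require $o(n^{1/4})$. The proof goes through a Bernstein inequality that uses the actual variances of the cluster sums. For unbounded errors, we prove a Lindeberg theorem under uniform integrability and a spectral condition. It extends the many-factor central limit theorem of Chiang and Sasaki to non-exchangeable arrays of any fixed order and also gives consistency of the standard error.
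\end{abstract}

\section{Introduction}

Economic data are often clustered in several directions at once. Workers share firms and occupations, and trade flows share exporters, importers and products. The usual response is the standard error of \citet{CGM} and \citet{Thompson}. Its appeal is that the researcher need only say which observations are independent, and may leave all other dependence unspecified.

The supporting theory asks for more. \citet{Menzel} shows that a two-way clustered mean can have a non-gaussian limit. \citet{CS} argue that such cases are exceptional, and prove a central limit theorem (CLT) for arrays with many interactive factors. They recommend the standard error if the model is non-degenerate, or the network is sparse, or the factors are numerous. This advice is derived for a complete, exchangeable, two-way array, and it concerns the limit of the unstudentized mean. Applied samples are unbalanced and heterogeneous, and the reported quantity is a $t$-statistic in a finite sample.

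This paper asks how far that $t$-statistic can be from gaussian when only the original independence assumption is maintained. For bounded errors we determine the worst-case order of the error. Let $\sigma^2$ be the variance of the estimator, which the formula of \citet{CGM} expresses as an alternating sum of one-way variances. Let $\bar\sigma^2$ be the same sum with all signs positive, and let $b$ bound the absolute contribution of any one cluster. Theorem \ref{thm:BE} bounds the Kolmogorov distance between the $t$-statistic and $N(0,1)$ by a constant multiple of
\[
\delta=\frac{b}{\sigma}\cdot\frac{\bar\sigma^2}{\sigma^2}.
\]
Under one-way clustering $\bar\sigma=\sigma$, and $\delta$ is the classical rate for bounded independent summands. Thus, as long as $\bar\sigma/\sigma$ is bounded, further clustering dimensions change only the constant. No exchangeability, latent variable representation, balance or non-degeneracy is needed.

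Our second result needs only second moments. Theorem \ref{thm:L} extends Lindeberg's theorem to any fixed number of clustering dimensions, with the largest summand replaced by the operator norm of a matrix of cluster sums. It contains the main theorem of \citet{CS} and adds consistency of the variance estimator.

\medskip
\noindent{\bf Relation to the Literature:}
Most of the theory of multi-way clustering uses exchangeable arrays; see \citet{DDG21}, \citet{Menzel} and \citet{MNW}. In that framework, \citet{LeMinh} obtains gaussian inference for $U$-statistics of two-way arrays under fourth moments and a contraction condition. \citet{DDG25} and \citet{HLSW} obtain uniformly valid inference by changing the test or the estimator. The latter paper gives sharp Berry--Esseen bounds for a randomized matching estimator. We keep the conventional statistic and drop exchangeability.

Our independence assumption is the dissociation of \citet{MS75}. The closest econometric results under it are those of \citet{TM} for dyadic data and of \citet{Yap} for two-way arrays whose variance has the order of the sum of squared cluster sizes. Both rely on limit theorems for dependency graphs. For a sum of $n$ bounded terms with variance $\sigma^2$ and clusters of size at most $N_*$, that theory gives errors of order $nN_*^2/\sigma^3$ \citep{Rinott,ChenShao}; see \citet{Zhang} for self-normalized sums. Our order is $N_*/\sigma$ when $\bar\sigma/\sigma$ is bounded. The two agree only when $\sigma^2$ has its largest possible order $nN_*$. The CLT of \citet{J88} requires $(n/N_*)^{1/m}N_*/\sigma\to0$ for some fixed $m$, and it gives neither a rate nor a variance estimator. The Bernstein inequality of \citet{J04} uses $N_*$ times the sum of the individual variances where ours uses $\bar\sigma^2$. \citet{Maurer} proves a comparable inequality for functions of independent variables, but dissociated arrays need not be generated by independent cluster shocks \citep[cf.][]{BGM}.

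Several tools are borrowed. Deleting the neighbors of a summand is the device of \citet{Stein} and \citet{Tikhomirov}. The passage from a zero-free disc and a real bound to a CLT is in the tradition of Marcinkiewicz's theorem; see \citet{MiSa}. We linearize the standard error as in \citet{JSW}, and the spectral condition descends from \citet{Hall} and \citet{deJong}. The new step is to treat the variance estimator as a multi-way clustered sum in its own right and to bound its cluster sums by those of the data. This yields an inequality for its mean under exponential tilting in which the same mean appears on both sides.

\section{When Is The Gaussian Approximation Accurate?}\label{sec:when}

We begin with an informal account for a sample mean. Suppose that the $n$ errors are bounded by a constant and have average variance one, and let $\sigma^2$ be the variance of their sum. Table \ref{tab:when} compares the two error bounds.

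\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline\hline
Design & $\sigma^2$ & Dependency graph bound & This paper\\
\hline
$N\times N$, non-degenerate & $\asymp N^3$ & $N^{-1/2}$ & $N^{-1/2}$\\
$N\times N$ & $dN^2$ & $Nd^{-3/2}$ & $d^{-1/2}$\\
$N\times N\times N$ & $dN^4$ & $Nd^{-3/2}$ & $d^{-1/2}$\\
Unbalanced, bounded intersections & $\asymp n$ & $N_*^2/\sqrt n$ & $N_*/\sqrt n$\\
\hline\hline
\end{tabular}
\caption{Orders of the error bounds for bounded data, with $d\ge1$. In the last row, any two clusters share a bounded number of observations.}\label{tab:when}
\end{table}

In the second row, $d$ is the design effect, that is, the factor by which clustering inflates the variance. The $t$-statistic is asymptotically gaussian whenever $d\to\infty$, however slowly and for whatever reason. In a square panel of bounded data, non-gaussianity is therefore confined to cases in which clustering inflates the standard error by at most a bounded factor. The product model of \citet{Menzel} has $d=1$.

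In the last row, sparsity of the design suffices. Any dependence within clusters is allowed, including a single interactive factor.

\section{The Main Results}\label{sec:main}

There are $n$ observations and finitely many clusters. Observation $e$ belongs to a nonrandom set $G_e$ of clusters, with $1\le|G_e|\le K$. This covers $K$-way clustering with empty or repeated cells, as well as dyadic data. Write $e\sim f$ if $G_e\cap G_f\neq\emptyset$. Let $N_g$ be the number of observations in cluster $g$, and let $N_*=\max_gN_g$.

\begin{assumption}\label{a:dis}
The real random variables $X_1,\dots,X_n$ have mean zero and finite variances. If $I$ and $J$ are sets of observations such that $e\not\sim f$ for all $e\in I$ and $f\in J$, then $(X_e)_{e\in I}$ and $(X_f)_{f\in J}$ are independent.
\end{assumption}

For a set $A$ of clusters, let $X(A)=\sum_{e:G_e\supseteq A}X_e$ be the sum over their intersection. Sums over sets of clusters run over \emph{nonempty} sets unless stated otherwise. Define
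\[
S=\sum_eX_e,\qquad V=\sum_A(-1)^{|A|+1}X(A)^2=\sum_{e\sim f}X_eX_f,\qquad Q=\sum_AX(A)^2,
\]
where the sum over $e\sim f$ is over ordered pairs and includes $e=f$. The statistic $V$ is the estimator of \citet{CGM} evaluated at the true parameter. Put
\[
\sigma^2=\Var(S)=E[V],\qquad \bar\sigma^2=E[Q]\ge\sigma^2 .
\]
We set a $t$-statistic to zero when its variance estimate is not positive. For a random variable $Z$, write $d_{\rm Kol}(Z)=\sup_x|P(Z\le x)-\Phi(x)|$. Throughout, $C$ denotes a positive constant that depends only on $K$ and may change from line to line.

\begin{assumption}\label{a:bdd}
There are constants $b_e$ and $b>0$ such that $|X_e|\le b_e$ almost surely and $\sum_{e:g\in G_e}b_e\le b$ for every cluster $g$.
\end{assumption}

If $|X_e|\le L$ for all $e$, then one can take $b=LN_*$.

\begin{remark}\label{rem:ratio}
The ratio $\bar\sigma/\sigma$ measures cancellation in the variance formula. It is bounded in two common situations. First,
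$\bar\sigma^2=\sum_{e,f}(2^{|G_e\cap G_f|}-1)E[X_eX_f]$,
so $\bar\sigma^2\le2^K\sigma^2$ if all covariances are nonnegative. This includes the exchangeable model of \citet{CS}. Second, if any two clusters share at most $m$ observations, then Cauchy--Schwarz gives
\[
\bar\sigma^2=\sigma^2+2\sum_{|A|\text{ even}}E[X(A)^2]\le\sigma^2+2^Km\sum_eE[X_e^2].
\]
This covers every row of Table \ref{tab:when}. \qed
\end{remark}

\begin{theorem}[Berry--Esseen Bound for Multi-Way Clustering]\label{thm:BE}
Suppose that Assumptions \ref{a:dis} and \ref{a:bdd} hold and $\sigma>0$. Let $\delta=b\bar\sigma^2/\sigma^3$.
\begin{enumerate}
\item[(i)] For real $s$ with $|s|\le1/(Cb)$, we have $\log E[e^{sS}]\le Cs^2\bar\sigma^2$. The cumulants of $S$ satisfy $|\kappa_k(S)|\le k!\,(Cb)^{k-2}\bar\sigma^2$ for all $k\ge3$.
\item[(ii)] $d_{\rm Kol}(S/\sigma)\le C\delta$.
\item[(iii)] $d_{\rm Kol}(S/\sqrt V)\le C\delta$. More generally, for any random variable $\hat V$,
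\[
d_{\rm Kol}\big(S/\hat V^{1/2}\big)\le C\Big\{\delta+\sigma^{-1}\big(E|\hat V-V|\big)^{1/2}\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (iii) applies to the statistic that regression software reports. Let $Y_e=z_e'\beta+u_e$, where the $n\times p$ regressor matrix is nonrandom and has rank $p$. For a linear combination $\theta$ of the coefficients, the least squares estimator satisfies $\hat\theta-\theta=\sum_ew_eu_e$ with known weights $w_e$. With residuals $\hat u_e$, put
\[
\hat V=\sum_{e\sim f}w_ew_f\hat u_e\hat u_f,\qquad \mathcal T=(\hat\theta-\theta)/\hat V^{1/2}.
\]

\begin{corollary}[Least Squares]\label{cor:ols}
Suppose that $(u_e)$ satisfies Assumption \ref{a:dis} and $|u_e|\le L$. Define $\sigma$ and $\bar\sigma$ from $X_e=w_eu_e$, and suppose $\sigma>0$. Then
\[
d_{\rm Kol}(\mathcal T)\le C\sqrt p\;\frac{b\,\bar\sigma^2}{\sigma^3},\qquad\text{where}\quad b^2=L^2N_*\max_g\sum_{e:g\in G_e}w_e^2 .
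\]
\end{corollary}

No relation between the convergence rates of different coefficients is required. For the sample mean, the corollary identifies exactly which designs guarantee gaussianity.

\begin{corollary}[A Criterion on the Design]\label{cor:design}
Fix $K$, $L\ge1$ and $\Lambda\ge2^K$, and consider any sequence of designs with $N_*/n\to0$. Let $\mathcal T$ be the $t$-statistic of the sample mean. Let $\mathcal P_n$ be the class of laws under which the errors $X_e=Y_e-\theta$ satisfy Assumption \ref{a:dis}, $|X_e|\le L$, $\sigma^2\ge n$ and $\bar\sigma^2\le\Lambda\sigma^2$. Then
\[
\sup_{\mathcal P_n}d_{\rm Kol}(\mathcal T)\to0\quad\text{if and only if}\quad N_*^2/n\to0 .
\]
\end{corollary}

The condition $N_*^2/n\to0$ is the restriction on the largest cluster that \citet{HL} use under one-way clustering.

The ratio $\delta$ has a sample analogue that can be computed under the null hypothesis. Let $\hat\delta=bQ/V^{3/2}$ if $V>0$, and $\hat\delta=\infty$ otherwise. Screening on it controls the size with no condition on the variances.

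\begin{corollary}[An Observable Diagnostic]\label{cor:screen}
Under Assumptions \ref{a:dis} and \ref{a:bdd}, for all $x\ge0$ and $\epsilon\in(0,1)$,
\[
P\big(|S|/\sqrt V>x\text{ and }\hat\delta\le\epsilon\big)\le2\{1-\Phi(x)\}+C\epsilon .
\]
\end{corollary}

We now drop boundedness. We also wish to cover the many-factor models of \citet{CS}, in which $b/\sigma$ need not be small. Define the symmetric random matrix
\[
M=\big(X(A\cup B)\big)_{A,B},
\]
indexed by nonempty sets of clusters.

\begin{theorem}[Lindeberg Theorem for Multi-Way Clustering]\label{thm:L}
Consider a sequence of arrays that satisfy Assumption \ref{a:dis} with $K$ fixed and $\sigma>0$. Suppose that
\begin{equation}\label{eq:L}
Q/\sigma^2\text{ is uniformly integrable}\qquad\text{and}\qquad\|M\|_{\op}/\sigma\stackrel{p}{\to}0 .
\end{equation}
Then $E|V/\sigma^2-1|\to0$, $S/\sigma\stackrel{d}{\to}N(0,1)$, and $S/\sqrt V\stackrel{d}{\to}N(0,1)$. If $N_*/n\to0$, the last conclusion also holds with $V$ computed from the residuals $X_e-S/n$.
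\end{theorem}

For $K=1$, the matrix $M$ is diagonal with the cluster sums as entries, and \eqref{eq:L} is equivalent to Lindeberg's condition. Here are two ways to verify it for general $K$.

\begin{corollary}\label{cor:suff}
Suppose that Assumption \ref{a:dis} holds with $K$ fixed, $\sigma>0$ and $\bar\sigma=O(\sigma)$. Each of the following implies \eqref{eq:L}.
\begin{enumerate}
\item[(a)] The $X_e$ have finite fourth moments and $E\|M\|_{\op}^4=o(\sigma^4)$.
\item[(b)] For some $r>2$, the moments $E|X_e|^r$ are uniformly bounded and $\sum_gN_g^r=o(\sigma^r)$.
\end{enumerate}
\end{corollary}

\begin{example}\label{ex:factor}
Consider an $N\times T$ array $X=(X_{it})$ with row sums $X_{i\cdot}$ and column sums $X_{\cdot t}$. Here $v'Mv=\sum_{i,t}X_{it}(v_{\{i\}}+v_{\{t\}}+v_{\{i,t\}})^2$. Expanding the square gives
\begin{equation}\label{eq:twoway}
\|M\|_{\op}\le3\max\big\{\max_i|X_{i\cdot}|,\ \max_t|X_{\cdot t}|,\ \|X\|_{\op}\big\}.
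\end{equation}
Let $X_{it}=w_{it}u_{it}$, where $W=(w_{it})$ is nonrandom and $u_{it}=f(\alpha_i,\gamma_t,\varepsilon_{it})$ with three independent i.i.d.\ collections of shocks. Suppose that $E[u_{it}|\alpha_i]=E[u_{it}|\gamma_t]=0$ and $E[u_{it}^2]=1$. Then $\sigma^2=\|W\|_F^2$ and $\bar\sigma^2=3\sigma^2$. Let $\lambda_j$ be the singular values of the kernel $E[u_{it}|\alpha_i,\gamma_t]$, and let $\ell$ be the largest share of a row or column in $\|W\|_F^2$.

Conditional independence gives $\sum_iE[X_{i\cdot}^4]+\sum_tE[X_{\cdot t}^4]\le6\ell\sigma^4E[u_{11}^4]$. In $E\tr\{(XX')^2\}$, the terms with a repeated row or column have nonnegative weights and contribute at most $2\ell\sigma^4E[u_{11}^4]$. All other terms carry the factor $E[u_{11}u_{12}u_{21}u_{22}]=\sum_j\lambda_j^4$. Hence
\[
\frac{E\|M\|_{\op}^4}{81\,\sigma^4}\le\Big(\sum_j\lambda_j^4\Big)\frac{\tr\{(WW')^2\}}{\|W\|_F^4}+8\ell\,E[u_{11}^4].
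\]
The many factors that produce gaussianity may thus come from the errors or from the weights.

With equal weights, $N\asymp T$ and no idiosyncratic shock, the two terms vanish under the Hall-type and Lyapunov-type conditions of \citet{CS}. An additive part $a_i/T$, with i.i.d.\ centered $a_i=a(\alpha_i)$, has $E\|M\|_{\op}^4\le C(NE[a_1^4]+\sigma^4/T^2)$ by \eqref{eq:twoway}, where $\sigma^2$ is now the total variance. This is $o(\sigma^4)$ under their Assumption 2, and column effects are treated in the same way. Since $M$ is linear in the array, their Theorem 1 follows from Remark \ref{rem:ratio}, Corollary \ref{cor:suff}(a) and Theorem \ref{thm:L}. \qed
\end{example}

\section{Sharpness}\label{sec:sharp}

Two models show the role of each factor in $\delta$. In both, the $\xi$'s and $\varepsilon$'s are independent symmetric signs.

\begin{example}[The rate is attained]
In an $N\times N$ panel, let $X_{it}=\xi_i1\{i\le d\}$ for an even integer $2\le d\le N$. Then $b=N$, $\sigma^2=dN^2$ and $d^{-1/2}\le\delta\le3d^{-1/2}$. Since $P(S=0)=\binom{d}{d/2}2^{-d}\ge(2d)^{-1/2}$, each of $S/\sigma$, $S/\sqrt V$ and $\mathcal T$ has an atom of at least that mass at zero. Each is therefore at Kolmogorov distance at least $\delta/9$ from $N(0,1)$. The rate in Theorem \ref{thm:BE} is thus attained at every order of the variance between $N^2$ and $N^3$. \qed
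\end{example}

\begin{example}[Cancellation cannot be ignored]
Arrange $G=2k^3$ clusters in a cycle, alternately rows and columns. Put $m=k^2$ observations in the intersection of clusters $g$ and $g+1$, with $X_e=\xi_g-\xi_{g+1}+\varepsilon_e$. Then $S=\sum_e\varepsilon_e$, $\sigma^2=n=2k^5$ and $b=6m$, so $b/\sigma\to0$ as $k\to\infty$. However,
\[
V=2m^2\sum_g\xi_g(\xi_{g+1}-\xi_{g+2})+O_p(m\sqrt n+n).
\]
The first term is a centered sum of finitely dependent variables. It is asymptotically gaussian with standard deviation of order $k^{11/2}$, while the remainder is $O_p(k^5)$. Hence $P(V<0)\to1/2$, and Theorem \ref{thm:BE}(iii) fails if $\delta$ is replaced by $b/\sigma$. \qed
\end{example}

\section{Discussions}

The results suggest checking two things in turn. First, with bounded data, examine $\hat\delta$. If it is small, Corollary \ref{cor:screen} supports the usual test for any pattern of dependence within clusters. Strong clustering and a sparse design are two ways for this one ratio to be small, and the researcher need not decide which is at work. Second, if $\hat\delta$ is not small or the data are unbounded, examine $\|M\|_{\op}/\sqrt V$, the sample counterpart of the spectral condition in \eqref{eq:L}. In a two-way panel, this compares the largest row sum, column sum and singular value with the standard error.

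The results have three limitations. The constant $C$ has not been optimized, so Theorem \ref{thm:BE} gives the order of the error and no numerical cutoff for $\hat\delta$. We do not claim that the exponent of $\bar\sigma/\sigma$ in $\delta$ is the best possible. Finally, Theorem \ref{thm:L} gives a sufficient condition with no rate, and its uniform integrability requirement cannot be checked from the sample.

\appendix
\section*{Appendix}

\section{Auxiliary Results}\label{sec:aux}

A \emph{family} $\bU=(U_\gamma)$ is a finite collection of real random variables, each attached to a nonempty set $G_\gamma$ of clusters. Its total is $U=\sum_\gamma U_\gamma$. Write $U(A)=\sum_{\gamma:G_\gamma\supseteq A}U_\gamma$ and
\[
\|\bU\|^2=\sum_AU(A)^2,\qquad[\bU,\bU']=\sum_A(-1)^{|A|+1}U(A)U'(A).
\]
Clearly $|[\bU,\bU']|\le\|\bU\|\|\bU'\|$. The inclusion--exclusion identity
\begin{equation}\label{eq:IE}
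1\{G\cap G'\ne\emptyset\}=\sum_{A\subseteq G\cap G'}(-1)^{|A|+1}
\end{equation}
gives $[\bU,\bU']=\sum_{\gamma\sim\gamma'}U_\gamma U'_{\gamma'}$. A linear combination of families is formed by rescaling their terms and pooling them. The centered family is $\bar\bU=(U_\gamma-E[U_\gamma])$, with total $\bar U$. A family has \emph{load} at most $b$ if it satisfies Assumption \ref{a:bdd}.

The data form a family $\bX$ with total $S$, and $\|\bX\|^2=Q$ and $[\bX,\bX]=V$. Two more families, $\bQ$ and $\bV$, are indexed by the ordered pairs $e\sim f$. Their terms and cluster sets are
\[
X_eX_f\sum_{B\subseteq G_e\cap G_f}c_B\qquad\text{and}\qquad G_{(e,f)}=G_e\cup G_f,
\]
with $c_B=1$ for $\bQ$ and $c_B=(-1)^{|B|+1}$ for $\bV$. Their totals are $Q$ and $V$. Groups of terms with no cluster in common are functions of groups of observations with no cluster in common. Hence every linear combination of $\bX$, $\bar\bV$ and $\bar\bQ$ has the independence property of Assumption \ref{a:dis}, with $2K$ in place of $K$.

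The first lemma is deterministic.

\begin{lemma}\label{lem:alg}
Let $\bU\in\{\bQ,\bV\}$.
\begin{enumerate}
\item[(i)] $\|M\|_{\op}^2\le\|M\|_F^2\le3^KQ$.
\item[(ii)] $\|\bU\|\le C\|M\|_{\op}\sqrt Q$.
\item[(iii)] Under Assumption \ref{a:bdd}, $\|M\|_{\op}\le2^Kb$, and $\bU$ and $\bar\bU$ have load at most $Cb^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $X(A)=0$ if $|A|>K$, and a set of size at most $K$ is the union of an ordered pair of sets in at most $3^K$ ways.

(ii) Write $1\{g\in G_e\cup G_f\}=1\{g\in G_e\}+1\{g\in G_f\}-1\{g\in G_e\cap G_f\}$ and multiply over $g\in A$. This gives
\[
1\{A\subseteq G_e\cup G_f\}=\sum_{A_1\cup A_2=A}(-1)^{|A_1\cap A_2|}1\{A_1\subseteq G_e\}1\{A_2\subseteq G_f\},
\]
where one of $A_1,A_2$ may be empty. Therefore
\[
U(A)=\sum_{A_1\cup A_2=A}(-1)^{|A_1\cap A_2|}\sum_Bc_BX(A_1\cup B)X(A_2\cup B).
\]
Let $D=\operatorname{diag}(c_B)$ and let $\mathbf x=(X(B))_B$, so that $|\mathbf x|^2=Q$. The inner sum is the $(A_1,A_2)$ entry of $MDM$ if both sets are nonempty, and the $A$ entry of $MD\mathbf x$ otherwise. Also $U(A)=0$ if $|A|>2K$. For the other $A$, the outer sum has at most $9^K$ terms. Each pair $(A_1,A_2)$ occurs for only one $A$. By Cauchy--Schwarz and (i),
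\[
\|\bU\|^2\le9^K\big(\|MDM\|_F^2+2|MD\mathbf x|^2\big)\le9^K(3^K+2)\|M\|_{\op}^2Q .
\]

(iii) The absolute row sums of the symmetric matrix $M$ satisfy $\sum_B|X(A\cup B)|\le2^K\sum_{e:G_e\supseteq A}b_e\le2^Kb$. The term of $\bU$ indexed by $(e,f)$ is bounded by $2^Kb_eb_f$. The sum of $b_eb_f$ over pairs $e\sim f$ with $g\in G_e\cup G_f$ is at most $2Kb^2$. Centering at most doubles the load.
\end{proof}

\begin{lemma}\label{lem:var}
Suppose that Assumption \ref{a:dis} holds with finite fourth moments, and let $\bU\in\{\bQ,\bV\}$. Then $\Var(U)\le E\|\bar\bU\|^2\le CE[\|M\|_{\op}^2Q]$. Under Assumption \ref{a:bdd}, this is at most $Cb^2\bar\sigma^2$.
\end{lemma}

\begin{proof}
Terms with no cluster in common are uncorrelated, so $\Var(U)=E[\bar\bU,\bar\bU]\le E\|\bar\bU\|^2\le E\|\bU\|^2$. Now apply Lemma \ref{lem:alg}.
\end{proof}

We use the following result of \citet[Chapter 9]{FMN}. Let $m$ random variables, each bounded in absolute value by $a$, be indexed by the vertices of a graph with maximal degree $\Delta$. Suppose that disjoint sets of vertices with no edge between them index independent collections. Then the $k$th cumulant of the sum is at most $2^{k-1}k^{k-2}m(\Delta+1)^{k-1}a^k$ in absolute value. We need it only for a radius of convergence.

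\begin{lemma}\label{lem:zero}
Under Assumptions \ref{a:dis} and \ref{a:bdd}, the series $\Psi(z)=\sum_{k\ge2}\kappa_k(S)z^k/k!$ converges for complex $|z|<1/(2eKb)$, and $e^{\Psi(z)}=E[e^{zS}]$ on that disc.
\end{lemma}

\begin{proof}
Split each $X_e$ with $b_e>0$ into $\lceil b_e/a\rceil$ equal pieces, and join two pieces if their observations share a cluster. Then $m\le\sum_eb_e/a+n$ and $\Delta+1\le Kb/a+n$. Letting $a\downarrow0$ in the cited bound gives $|\kappa_k(S)|\le k^{k-2}(2Kb)^{k-1}\sum_eb_e$. Since $k^k\le e^kk!$, the series converges on the stated disc. The identity holds near zero and extends by analyticity.
\end{proof}

\begin{lemma}\label{lem:demean}
Let $\hat V$ be computed from $X_e-S/n$. If Assumption \ref{a:dis} holds with $K$ fixed, $\bar\sigma=O(\sigma)$ and $N_*/n\to0$, then $\hat V-V=o_p(\sigma^2)$.
\end{lemma}

\begin{proof}
Let $\mathbf R$ be the family with terms $R_e=S/n$. Each intersection of clusters has at most $N_*$ observations, and each observation lies in fewer than $2^K$ intersections. Thus $\|\mathbf R\|^2\le2^KS^2N_*/n=o_p(\sigma^2)$. Finally, $|\hat V-V|\le2\sqrt Q\,\|\mathbf R\|+\|\mathbf R\|^2$.
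\end{proof}

\section{Proof of Theorem \ref{thm:BE}}

\noindent\textbf{Step 1: An identity under tilting.}
For real $s$, let $E_s[\,\cdot\,]=E[\,\cdot\,e^{sS}]/E[e^{sS}]$. Let $\bU\in\{\bX,\bQ\}$, centered under the original law, and let $b_U$ bound the load of $\bar\bU$. For each index $\gamma$, put
\[
Z_\gamma=\sum_{e\sim\gamma}X_e=\sum_{A\subseteq G_\gamma}(-1)^{|A|+1}X(A),
\]
where we used \eqref{eq:IE}. By Assumption \ref{a:dis}, $S-Z_\gamma$ is independent of $\bar U_\gamma$. Therefore $E_s[\bar U_\gamma e^{-sZ_\gamma}]=0$, and
\[
E_s[\bar U]=E_s\Big[\sum_\gamma\bar U_\gamma(1-e^{-sZ_\gamma})\Big].
\]
Let $|s|\le1/(2Kb)$. Then $|sZ_\gamma|\le1$, so $|1-e^{-sZ_\gamma}-sZ_\gamma|\le s^2Z_\gamma^2$. We have $\sum_\gamma\bar U_\gamma Z_\gamma=[\bar\bU,\bX]$. Since $G_\gamma$ has at most $4^K$ subsets,
\[
\sum_\gamma|\bar U_\gamma|Z_\gamma^2\le4^K\sum_AX(A)^2\sum_{\gamma:G_\gamma\supseteq A}|\bar U_\gamma|\le4^Kb_UQ .
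\]
It follows that
\begin{equation}\label{eq:tilt}
|E_s[\bar U]|\le|s|\,E_s\big[\|\bar\bU\|\sqrt Q\big]+4^Ks^2b_U\,E_s[Q].
\end{equation}

\medskip\noindent\textbf{Step 2: The Bernstein bound.}
First take $\bU=\bQ$. Lemma \ref{lem:alg} and Jensen's inequality give $b_U\le Cb^2$ and
\[
\|\bar\bQ\|\le\|\bQ\|+E\|\bQ\|\le Cb(\sqrt Q+\bar\sigma).
\]
Since $|s|b\le1$, inequality \eqref{eq:tilt} becomes
\[
E_s[Q]-\bar\sigma^2\le C_1|s|b\,\big(E_s[Q]+\bar\sigma^2\big)
\]
for a constant $C_1$ depending only on $K$. Put $\rho=\min\{1/(3C_1),1/(6K)\}/b$. Because $E_s[Q]$ is finite, we can rearrange and obtain
\[
E_s[Q]\le2\bar\sigma^2\qquad\text{for }|s|\le\rho .
\]
Next take $\bU=\bX$. Then \eqref{eq:tilt} gives $|E_s[S]|\le C|s|\bar\sigma^2$ for $|s|\le\rho$. Since $E_s[S]$ is the derivative of $\log E[e^{sS}]$, the first claim in (i) follows.

\medskip\noindent\textbf{Step 3: Cumulants and the standardized sum.}
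By Lemma \ref{lem:zero} and $6>2e$, the function $\Psi$ is analytic on a neighborhood of $\{|z|\le\rho\}$. On this disc, Step 2 gives
\[
\operatorname{Re}\Psi(z)=\log|E[e^{zS}]|\le\log E[e^{(\operatorname{Re}z)S}]\le C\rho^2\bar\sigma^2 .
\]
The Borel--Carath\'eodory inequality states that if $\Psi(0)=0$ and $\operatorname{Re}\Psi\le a$ on $\{|z|\le\rho\}$, then the $k$th Taylor coefficient of $\Psi$ is at most $2a\rho^{-k}$ in modulus. Hence $|\kappa_k(S)|\le Ck!\,\bar\sigma^2\rho^{2-k}$, which completes (i).

From now on, rescale so that $\sigma=1$. Then $\bar\sigma\ge1$ and $b\le b\bar\sigma\le\delta$. Summing the series gives $|\Psi(\ii s)+s^2/2|\le C\delta|s|^3$ for $|s|\le\rho/2$. Choose $c>0$, depending only on $K$, such that $|s|\le c/\delta$ implies both $|s|\le\rho/2$ and $C\delta|s|^3\le s^2/4$. For such $s$,
\[
\big|E[e^{\ii sS}]-e^{-s^2/2}\big|\le C\delta|s|^3e^{-s^2/4}.
\]
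Esseen's smoothing inequality on $[-c/\delta,c/\delta]$ proves (ii).

\medskip\noindent\textbf{Step 4: Studentization.}
Let $\epsilon=\delta+(E|\hat V-V|)^{1/2}$. We may assume that $\epsilon$ is smaller than a constant depending on $K$. Lemma \ref{lem:var} gives
\begin{equation}\label{eq:varV}
E[\bar V^2]\le E\|\bar\bV\|^2\le Cb^2\bar\sigma^2\le C\delta^2,\qquad\text{where }\bar V=V-1 .
\end{equation}
By Markov's inequality, the event $\mathcal E=\{\bar V^2\le\epsilon,\ |\hat V-V|\le\epsilon\}$ has probability at least $1-C\epsilon$. On $\mathcal E$ we have $\hat V>0$ and $|\hat V^{1/2}-1-\bar V/2|\le C\epsilon$.

Fix $x$ with $|x|\le\epsilon^{-1/2}$, and let $S_x=S-x\bar V/2$ and $x_\pm=x\pm C\epsilon|x|$. Then
\begin{equation}\label{eq:sandwich}
P(S_x\le x_-)-C\epsilon\le P(S/\hat V^{1/2}\le x)\le P(S_x\le x_+)+C\epsilon .
\end{equation}
The variable $S_x$ is the total of the family $\bX-x\bar\bV/2$, which satisfies Assumption \ref{a:dis} with $2K$ in place of $K$. Since $|x|b\le1$, this family has load at most $b+C|x|b^2\le Cb$, and $E\|\bX-x\bar\bV/2\|^2\le C\bar\sigma^2$ by \eqref{eq:varV}. The standard deviation $\sigma_x$ of $S_x$ satisfies $|\sigma_x-1|\le C|x|\delta\le1/4$. Part (ii), applied to this family, yields
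\[
|P(S_x\le x_\pm)-\Phi(x_\pm/\sigma_x)|\le C\delta .
\]
The numbers $x_\pm/\sigma_x$ are within $C\epsilon|x|(1+|x|)$ of $x$. They have the sign of $x$ and modulus at least $|x|/2$. Thus
\[
|\Phi(x_\pm/\sigma_x)-\Phi(x)|\le C\epsilon|x|(1+|x|)e^{-x^2/8}\le C\epsilon .
\]
With \eqref{eq:sandwich}, this proves the bound for $|x|\le\epsilon^{-1/2}$. For larger $|x|$, it follows from monotonicity and $1-\Phi(\epsilon^{-1/2})\le\epsilon$. \qed

\section{Proof of Theorem \ref{thm:L}}

Rescale so that $\sigma=1$. For a possibly empty set $A$ of clusters, let $\bX^{-A}$ be the array obtained by setting $X_e=0$ whenever $G_e\cap A\ne\emptyset$. For a function $F$ of the array, define
\[
\nabla_AF(\bX)=F(\bX)+\sum_{B\subseteq A}(-1)^{|B|}F(\bX^{-B}),
\]
so that $\nabla_\emptyset F=F$. M\"obius inversion gives
\begin{equation}\label{eq:mob}
F(\bX)-F(\bX^{-G})=\sum_{A\subseteq G}(-1)^{|A|+1}\nabla_AF(\bX)
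\end{equation}
for every $G$, and these identities determine the $\nabla_AF$. Let $\bU\in\{\bX,\bV\}$ and let $F$ be bounded. Since $\bar U_\gamma$ is integrable and independent of $\bX^{-G_\gamma}$,
\begin{equation}\label{eq:ibp}
E[\bar UF]=E\Big[\sum_\gamma\bar U_\gamma\{F(\bX)-F(\bX^{-G_\gamma})\}\Big]=E\Big[\sum_A(-1)^{|A|+1}\bar U(A)\nabla_AF\Big].
\end{equation}
We apply this to functions of the form
\begin{equation}\label{eq:test}
F=e^{\ii sS}\psi(V,Q)=\int_{\mathbb R^2}e^{\ii H}\check\psi(\zeta)\,d\zeta,\qquad H=sS+\zeta_1V+\zeta_2Q .
\end{equation}
Here $s$ is real and $\psi$ is smooth with compact support, so $\check\psi$ decreases faster than any power. Below, $C'$ denotes constants that may depend on $K$, $s$, $\psi$ and an integer $r$, but not on the design or the array.

\medskip\noindent\textbf{Step 1: Differences of exponentials.}
The variable $H$ is the total of $\bH=s\bX+\zeta_1\bV+\zeta_2\bQ$. By Lemma \ref{lem:alg},
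\begin{equation}\label{eq:Hnorm}
\|\bH\|\le|s|\sqrt Q+C|\zeta|Q .
\end{equation}
Passing from $\bX$ to $\bX^{-G}$ removes exactly the terms of $\bH$ whose cluster sets meet $G$. By \eqref{eq:IE}, it lowers $H$ by $Z_G=\sum_{B\subseteq G}(-1)^{|B|+1}H(B)$. For $\tau\in[0,1]$, put $g_B=\exp\{\ii\tau(-1)^{|B|}H(B)\}-1$, so that $|g_B|\le|H(B)|$. Then
\begin{equation}\label{eq:h}
e^{-\ii\tau Z_G}-1=\prod_{B\subseteq G}(1+g_B)-1=\sum_{A\subseteq G}h_\tau(A),\qquad h_\tau(A)=\sum_{\mathcal B}\prod_{B\in\mathcal B}g_B,
\end{equation}
where $\mathcal B$ runs over collections of distinct nonempty sets with union $A$. If $|A|\le r$, there are at most $2^{2^r}$ such collections, each with at most $2^r$ members. By Cauchy--Schwarz,
\begin{equation}\label{eq:hnorm}
\sum_{1\le|A|\le r}|h_\tau(A)|^2\le2^{2^r}\sum_{j=1}^{2^r}\Big(\sum_B|g_B|^2\Big)^j\le C'(1+\|\bH\|^2)^{2^r}.
\end{equation}
Comparing \eqref{eq:h} with \eqref{eq:mob} shows that $|\nabla_Ae^{\ii H}|=|h_1(A)|$ for $A\neq\emptyset$.

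\medskip\noindent\textbf{Step 2: A uniform bound.}
We claim that, for $F$ as in \eqref{eq:test} and every real array,
\begin{equation}\label{eq:unif}
\sum_{0\le|A|\le r}|\nabla_AF|^2\le C' .
\end{equation}
The proof is by induction on $r$. The case $r=0$ holds because $\psi$ is bounded. Choose $q_0>0$ such that $\psi(v,q)=0$ for $q>q_0$. If $Q\le4q_0$, the claim follows from \eqref{eq:test}, \eqref{eq:Hnorm}, \eqref{eq:hnorm} and Minkowski's inequality.

Suppose that $Q>4q_0$ and that $\nabla_AF\ne0$ for some $|A|\le r$. Then $\|\bX^{-A'}\|^2\le q_0$ for some nonempty $A'\subseteq A$, so $\|\bX-\bX^{-A'}\|>\sqrt Q/2$. By \eqref{eq:IE}, the vector of cluster sums of $\bX-\bX^{-A'}$ is $\sum_{B\subseteq A'}(-1)^{|B|+1}M_{\cdot B}$, where $M_{\cdot B}$ is column $B$ of $M$. Hence $A$ contains a set $B$ with $|M_{\cdot B}|>2^{-r-1}\sqrt Q$.

By Lemma \ref{lem:alg}(i), at most $3^K4^{r+1}$ columns are this long. Pick one cluster from the index set of each. Every $A$ with $|A|\le r$ and $\nabla_AF\ne0$ contains a picked cluster $g$, and then
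\[
\nabla_AF(\bX)=\nabla_{A\setminus\{g\}}F(\bX)-\nabla_{A\setminus\{g\}}F(\bX^{-\{g\}}).
\]
The induction hypothesis, applied to $\bX$ and to each $\bX^{-\{g\}}$, proves \eqref{eq:unif}.

\medskip\noindent\textbf{Step 3: Consistency of $V$.}
Fix $q_1>0$ and a smooth compactly supported $\omega:\mathbb R\to[0,1]$ equal to one on $[0,q_1]$. Because $|V|\le Q$ for every array, $F=\tanh(V-1)\omega(Q)$ has the form \eqref{eq:test}. By \eqref{eq:ibp}, \eqref{eq:unif} with $r=2K$, and Lemma \ref{lem:alg}(ii),
\[
|E[(V-1)F]|\le C'E\|\bar\bV\|\le2C'E\|\bV\|\le C'E\big[\|M\|_{\op}\sqrt Q\big].
\]
The last integrand tends to zero in probability and is at most $3^{K/2}Q$. Its mean therefore tends to zero by \eqref{eq:L}. Thus
\[
\limsup E[(V-1)\tanh(V-1)]\le\sup E[(Q+1)1\{Q>q_1\}],
\]
and the right side vanishes as $q_1\to\infty$. Since $|y|\le\eta+y\tanh(y)/\tanh(\eta)$ for every $\eta>0$, we conclude that $E|V-1|\to0$.

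\medskip\noindent\textbf{Step 4: Gaussianity.}
Fix $s$ and take $F=e^{\ii sS}\omega(Q)$, which also has the form \eqref{eq:test}. By \eqref{eq:ibp}, $E[SF]=E[\Gamma]$, where
\[
\Gamma=\sum_eX_e\{F(\bX)-F(\bX^{-G_e})\}=\int e^{\ii H}\sum_eX_e(1-e^{-\ii Z_{G_e}})\,\check\psi(\zeta)\,d\zeta .
\]
By \eqref{eq:mob} and \eqref{eq:unif}, $|\Gamma|\le C'\sqrt Q$. The identity $1-e^{-\ii y}=\ii y+\ii\int_0^1y(e^{-\ii\tau y}-1)\,d\tau$ and \eqref{eq:h} give
\[
\sum_eX_e(1-e^{-\ii Z_{G_e}})=\ii[\bX,\bH]+\ii\int_0^1\sum_{A,B}(-1)^{|B|+1}H(B)\,M_{BA}\,h_\tau(A)\,d\tau .
\]
Lemma \ref{lem:alg}(ii) gives $|[\bX,\bH]-sV|\le C|\zeta|\|M\|_{\op}Q$. Only sets with $|A|\le K$ contribute to the double sum. By \eqref{eq:hnorm}, it is at most $C'\|M\|_{\op}\|\bH\|(1+\|\bH\|^2)^{2^{K-1}}$ in modulus. Using \eqref{eq:Hnorm} and integrating over $\zeta$, we obtain
\[
|\Gamma-\ii sVF|\le C'\|M\|_{\op}(1+Q)^{2^K+1}\stackrel{p}{\to}0 .
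\]
The left side is also at most $C'\sqrt Q+|s|Q$, so it is uniformly integrable. With Step 3, this gives $E[SF]-\ii sE[F]\to0$.

Replacing $\omega(Q)$ by one changes this expression by at most $(1+|s|)P(Q>q_1)^{1/2}$, which is uniformly small for large $q_1$. Hence $\varphi(s)=E[e^{\ii sS}]$ satisfies $\varphi'(s)+s\varphi(s)\to0$ for every $s$. Also $|\varphi'(s)+s\varphi(s)|\le1+|s|$. Integrating the derivative of $e^{s^2/2}\varphi(s)$ and using dominated convergence gives $\varphi(s)\to e^{-s^2/2}$. The remaining claims follow from Step 3, Lemma \ref{lem:demean} and Slutsky's lemma. \qed

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:ols}]
By Cauchy--Schwarz, Assumption \ref{a:bdd} holds with $b_e=L|w_e|$ and the stated $b$. Let $\Omega_{ef}=w_ew_f1\{e\sim f\}$, let $\Xi=\Var(u)$, and let $\Pi$ be the projection on the regressors. From $|v'\Omega v|\le\sum_g(\sum_{e:g\in G_e}|w_ev_e|)^2$ we get $\|\Omega\|_{\op}\le K\max_g\sum_{e:g\in G_e}w_e^2$. Row sums give $\|\Xi\|_{\op}\le KN_*L^2$. Now
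\[
\hat V-V=-2(\Pi\Omega u)'(\Pi u)+(\Pi u)'\Omega(\Pi u).
\]
Since $\Pi$ has rank $p$, we have $E|\Pi u|^2\le p\|\Xi\|_{\op}$ and $E|\Pi\Omega u|^2\le p\|\Omega\|_{\op}^2\|\Xi\|_{\op}$. Thus $E|\hat V-V|\le3pK^2b^2$. Apply Theorem \ref{thm:BE}(iii) and use $b/\sigma\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:design}]
Corollary \ref{cor:ols} gives $d_{\rm Kol}(\mathcal T)\le CL\Lambda N_*/\sqrt n$ on $\mathcal P_n$, which proves sufficiency.

Suppose that $N_*^2/n\not\to0$. Along a subsequence, choose a set $I$ of $m$ observations in a single cluster with $m^2/n\to a\in(0,1]$. Let $X_e=\xi$ on $I$ and $X_e=\varepsilon_e$ elsewhere, with independent symmetric signs. Then $\sigma^2=m^2+n-m\ge n$, and this law belongs to $\mathcal P_n$ by Remark \ref{rem:ratio}. Let $n_f$ be the number of $e\in I$ with $e\sim f$. We have
\[
V-\sigma^2=2\xi\sum_{f\notin I}n_f\varepsilon_f+\sum_{e,f\notin I,\ e\ne f,\ e\sim f}\varepsilon_e\varepsilon_f .
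\]
Since $n_f\le m$ and $\sum_fn_f\le KmN_*$, the variance of this expression is at most $4Km^2N_*+2KnN_*=o(n^2)$. By Lemma \ref{lem:demean}, $\mathcal T\stackrel{d}{\to}(\sqrt a\,\xi+Z)/\sqrt{1+a}$, where $Z\sim N(0,1)$ is independent of $\xi$. This limit has a negative fourth cumulant and is not gaussian.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:screen}]
If $b\bar\sigma^2<6\epsilon\sigma^3$, apply Theorem \ref{thm:BE}(iii). Otherwise it suffices to show that $P(\hat\delta\le\epsilon)\le C\epsilon$. Since $V\le Q$, the event $\hat\delta\le\epsilon$ implies $Q\ge b^2/\epsilon^2$. If $\bar\sigma^2\le b^2/\epsilon$, Markov's inequality finishes the proof.

Suppose that $\bar\sigma^2>b^2/\epsilon$. Lemma \ref{lem:var} gives $P(Q<\bar\sigma^2/2)\le Cb^2/\bar\sigma^2\le C\epsilon$. If $Q\ge\bar\sigma^2/2$ and $\hat\delta\le\epsilon$, then $V\ge v:=\{b\bar\sigma^2/(2\epsilon)\}^{2/3}\ge2\sigma^2$. By Lemma \ref{lem:var} again,
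\[
P(V\ge v)\le\frac{4\Var(V)}{v^2}\le C(b/\bar\sigma)^{2/3}\epsilon^{4/3}\le C\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:suff}]
(a) Lemma \ref{lem:var} gives $E[Q^2]\le\bar\sigma^4+C(E\|M\|_{\op}^4)^{1/2}(E[Q^2])^{1/2}$. Hence $E[Q^2]=O(\sigma^4)$, and \eqref{eq:L} follows.

(b) Choose $\eta\to0$ so slowly that $\eta^{2-r}\sum_gN_g^r=o(\sigma^r)$, and let $d_e=\max_{g\in G_e}N_g$. Let $X_e'$ be the centered version of $X_e1\{|X_e|\le\eta\sigma/d_e\}$, and let $X_e''=X_e-X_e'$. The family $\bX'$ satisfies Assumption \ref{a:dis} and has load at most $2\eta\sigma$. By Cauchy--Schwarz within each intersection of clusters,
\[
E\|\bX''\|^2\le2^K\sum_ed_eE[(X_e'')^2]=O\Big((\eta\sigma)^{2-r}\sum_ed_e^{r-1}\Big)=o(\sigma^2),
\]
because $\sum_ed_e^{r-1}\le\sum_gN_g^r$. Hence $E\|\bX'\|^2=O(\sigma^2)$, and Lemma \ref{lem:var} gives $\Var(\|\bX'\|^2)=o(\sigma^4)$. Since $Q\le2\|\bX'\|^2+2\|\bX''\|^2$, the ratio $Q/\sigma^2$ is uniformly integrable. Finally, Lemma \ref{lem:alg} gives $\|M\|_{\op}\le2^{K+1}\eta\sigma+3^{K/2}\|\bX''\|=o_p(\sigma)$.
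\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Burton et al.(1993)]{BGM} Burton, R.~M., M.~Goulet and R.~Meester (1993). On 1-dependent processes and $k$-block factors. \emph{Annals of Probability} 21, 2157--2168.

\bibitem[Cameron et al.(2011)]{CGM} Cameron, A.~C., J.~B. Gelbach and D.~L. Miller (2011). Robust inference with multiway clustering. \emph{Journal of Business \& Economic Statistics} 29, 238--249.

\bibitem[Chen and Shao(2004)]{ChenShao} Chen, L.~H.~Y. and Q.-M. Shao (2004). Normal approximation under local dependence. \emph{Annals of Probability} 32, 1985--2028.

\bibitem[Chiang and Sasaki(2023)]{CS} Chiang, H.~D. and Y.~Sasaki (2023). On using the two-way cluster-robust standard errors. arXiv:2301.13775.

\bibitem[Davezies et al.(2021)]{DDG21} Davezies, L., X.~D'Haultf{\oe}uille and Y.~Guyonvarch (2021). Empirical process results for exchangeable arrays. \emph{Annals of Statistics} 49, 845--862.

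\bibitem[Davezies et al.(2025)]{DDG25} Davezies, L., X.~D'Haultf{\oe}uille and Y.~Guyonvarch (2025). Analytic inference with two-way clustering. Preprint.

\bibitem[de Jong(1987)]{deJong} de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probability Theory and Related Fields} 75, 261--277.

\bibitem[F\'eray et al.(2016)]{FMN} F\'eray, V., P.-L. M\'eliot and A.~Nikeghbali (2016). \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer.

\bibitem[Hall(1984)]{Hall} Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis} 14, 1--16.

\bibitem[Hansen and Lee(2019)]{HL} Hansen, B.~E. and S.~Lee (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics} 210, 268--290.

\bibitem[Hounyo et al.(2026)]{HLSW} Hounyo, U., J.~Lin, X.~Song and H.~Wang (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

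\bibitem[Janson(1988)]{J88} Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Annals of Probability} 16, 305--312.

\bibitem[Janson(2004)]{J04} Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms} 24, 234--248.

\bibitem[Jing et al.(2003)]{JSW} Jing, B.-Y., Q.-M. Shao and Q.~Wang (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Annals of Probability} 31, 2167--2215.

\bibitem[Le Minh(2026)]{LeMinh} Le Minh, T. (2026). Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

\bibitem[MacKinnon et al.(2021)]{MNW} MacKinnon, J.~G., M.~{\O}. Nielsen and M.~D. Webb (2021). Wild bootstrap and asymptotic inference with multiway clustering. \emph{Journal of Business \& Economic Statistics} 39, 505--519.

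\bibitem[Maurer(2019)]{Maurer} Maurer, A. (2019). A Bernstein-type inequality for functions of bounded interaction. \emph{Bernoulli} 25, 1451--1471.

\bibitem[McGinley and Sibson(1975)]{MS75} McGinley, W.~G. and R.~Sibson (1975). Dissociated random variables. \emph{Mathematical Proceedings of the Cambridge Philosophical Society} 77, 185--188.

\bibitem[Menzel(2021)]{Menzel} Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.

\bibitem[Michelen and Sahasrabudhe(2019)]{MiSa} Michelen, M. and J.~Sahasrabudhe (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

\bibitem[Rinott(1994)]{Rinott} Rinott, Y. (1994). On normal approximation rates for certain sums of dependent random variables. \emph{Journal of Computational and Applied Mathematics} 55, 135--143.

\bibitem[Stein(1972)]{Stein} Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium} 2, 583--602.

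\bibitem[Tabord-Meehan(2019)]{TM} Tabord-Meehan, M. (2019). Inference with dyadic data: Asymptotic behavior of the dyadic-robust $t$-statistic. \emph{Journal of Business \& Economic Statistics} 37, 671--680.

\bibitem[Thompson(2011)]{Thompson} Thompson, S.~B. (2011). Simple formulas for standard errors that cluster by both firm and time. \emph{Journal of Financial Economics} 99, 1--10.

\bibitem[Tikhomirov(1980)]{Tikhomirov} Tikhomirov, A.~N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications} 25, 790--809.

\bibitem[Yap(2025)]{Yap} Yap, L. (2025). Asymptotic theory for two-way clustering. \emph{Journal of Econometrics}; arXiv:2301.03805.

\bibitem[Zhang(2024)]{Zhang} Zhang, Z.-S. (2024). Berry--Esseen bounds for self-normalized sums of locally dependent random variables. \emph{Science China Mathematics} 67.

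\end{thebibliography}
\end{document}
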